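# A Short Analysis of Unified Pessimism for Offline Reinforcement Learning under Model Mismatch

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Sun and Zou [1] handle both limited data and model mismatch in offline reinforcement learning by enlarging the radius of one uncertainty set. They state sub-optimality bounds for the total variation, $\chi^2$ and KL models. We give short proofs of these bounds, with corrections where they are needed. For total variation, we prove their theorems in full, and sharpen the main one, using no duality, covering net, auxiliary MDP or variance estimate. For KL divergence, their rate follows from a set inclusion, after a necessary correction to one logarithm in the burn-in condition. For $\chi^2$ divergence, a two-state example shows that the stated theorem is false. We prove a corrected bound for their algorithm and recover the claimed rate with a different enlargement.

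## 1 Introduction

An offline reinforcement learning (RL) agent must choose a policy from logged transitions. It faces two difficulties: the log may say little about some state-action pairs, and the deployment dynamics may differ from those that produced the log. Robust dynamic programming [2, 3] treats the second by planning against a ball of transition laws. Wang, Sun and Zou [1] treat the first by inflating this ball wherever data are scarce.

Their algorithm is simple, but its analysis is long. In the total variation (TV) case, the proof dualizes the Bellman operator, covers a family of absorbing MDPs by a net, and compares variances under several kernels. The other two models need separate dual calculations. Our contributions are as follows.

**A variance-free proof for total variation.** A coupling shows that the empirical worst-case expectation, taken at a slightly random radius, is exactly an i.i.d. average. We bound this average by Markov's inequality for its exponential. An exponential change of variable then turns the bound into a Bellman inequality for the true model. The dependence between the data and the learned values is handled by a short form of the bracketing idea of Zurek and Chen [4], proved here in full.

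**A proof for KL divergence by set inclusion.** Under the burn-in condition, the true KL ball lies inside the inflated empirical one. Convexity then gives the rate, with no dual problem or decoupling argument.

**Two corrections.** The $\chi^2$ theorem of [1] is false, and its KL theorem lacks a union-bound logarithm in the burn-in condition. We give counterexamples to both printed statements and prove corrected versions. Our Theorems 1–4 are numbered to match theirs.

## 2 Preliminaries

### 2.1 Markov Decision Process (MDP)

We consider a state space $\mathcal S$ of size $S\ge2$, an action space of size $A$, rewards $r(s,a)\in[0,1]$, a discount factor $\gamma\in[0,1)$ and an initial law $\rho$. Put $H=1/(1-\gamma)$. Policies are stationary and deterministic. Under a kernel $\mathsf Q$, a policy $\pi$ has value $V^\pi_{\mathsf Q}$ and normalized discounted state occupancy $d^\pi_{\mathsf Q}$.

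We write $qV=\sum_xq(x)V(x)$, $V(\rho)=\rho V$ and $\mathrm{Span}(V)=\max V-\min V$. The norm $\|\cdot\|$ is the maximum norm, and scalar functions act on vectors entrywise.

### 2.2 Distributionally Robust MDP

Let $D(q,p)$ be one of
$$\tfrac12\|q-p\|_1,\qquad \sum_x\frac{(q(x)-p(x))^2}{p(x)},\qquad \sum_xq(x)\log\frac{q(x)}{p(x)}.$$
The last two are infinite unless $q\ll p$. Define
$$\mathcal B(p,t)=\{q:D(q,p)\le t\},\qquad \sigma_{p,t}(V)=\min_{q\in\mathcal B(p,t)}qV.$$
For a nominal kernel $\mathsf P$ and a radius $R$, let $\mathcal P=\bigotimes_{s,a}\mathcal B(\mathsf P^a_s,R)$ and $\sigma^a_s=\sigma_{\mathsf P_s^a,R}$. The robust value $V^\pi_{\mathcal P}=\min_{\mathsf Q\in\mathcal P}V^\pi_{\mathsf Q}$ is the fixed point of the monotone $\gamma$-contraction [2, 3]
$$T^\pi V(s)=r(s,\pi(s))+\gamma\sigma_s^{\pi(s)}(V).$$

## 3 Problem Formulation

The data are $N$ independent transitions with $(s_i,a_i)\sim\mu$ and $s_i'\sim\mathsf P^{a_i}_{s_i}$, together with their rewards. Let $N(s,a)$ count the visits to $(s,a)$. For a visited pair, $\hat{\mathsf P}^a_s$ is the empirical law of the next state. Let $\mu_{\min}$ be the least positive entry of $\mu$.

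Fix a comparator policy $\pi^*$, for example an optimal robust policy.

**Assumption 1** (Robust clipped concentrability [5]). *With $0/0=0$,*
$$C^{\pi^*}=\max_{s,\ \mathsf Q\in\mathcal P}\frac{\min\{d^{\pi^*}_{\mathsf Q}(s),1/S\}}{\mu(s,\pi^*(s))}<\infty.$$

For the learned policy $\tilde\pi$, we bound
$$\mathrm{Gap}=V^{\pi^*}_{\mathcal P}(\rho)-V^{\tilde\pi}_{\mathcal P}(\rho),$$
which is always at most $H$. Throughout, $\delta\in(0,1/2]$ and $L=\log(4S^2A/\delta)$.

## 4 Analysis Framework and Main Results

The algorithm of [1] assigns to a visited pair the reward $\hat r=r$ and the set $\tilde{\mathcal P}^a_s=\mathcal B(\hat{\mathsf P}^a_s,R+\kappa^a_s)$. An unvisited pair receives $\hat r=0$ and the whole simplex. With $\tilde\sigma^a_s(V)=\min_{q\in\tilde{\mathcal P}^a_s}qV$, value iteration converges to the solution $\tilde V\in[0,H]^S$ of
$$\tilde V(s)=\max_a\{\hat r(s,a)+\gamma\tilde\sigma^a_s(\tilde V)\}.\tag{1}$$
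The output $\tilde\pi(s)$ is a maximizing action. Our results allow any tie-breaking rule.

Let $\mathcal E$ be the event that $N(s,a)\ge N\mu(s,a)/2$ for every pair with $N\mu(s,a)\ge8L$. The binomial lower-tail bound (Appendix D) gives $\mathbb P(\mathcal E)\ge1-\delta$. We condition on the pairs $(s_i,a_i)$, so that the counts are fixed and the next states are independent. Then $\tilde V$ ranges over a finite set $\mathcal V$.

Given deterministic functions $g_-,g_+:\mathcal V\to\mathbb R$, call a visited pair *bracketed by $(g_-,g_+)$* if
$$\begin{aligned}\tilde V(s)&\ge r(s,a)+\gamma g_-(\tilde V),\\ \tilde V(s)&\le r(s,a)+\gamma g_+(\tilde V)\quad\text{when }\tilde\pi(s)=a.\end{aligned}\tag{2}$$
By (1), this holds if $g_-\le\tilde\sigma^a_s\le g_+$ on all of $\mathcal V$. The first lemma shows that it suffices to control one fixed vector at a time.

**Lemma 1.** *Suppose that, for each fixed $V\in\mathcal V$, we have $g_-(V)\le\tilde\sigma^a_s(V)\le g_+(V)$ with probability at least $1-\beta$. Then (2) holds with probability at least $1-2\beta$.*

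The second lemma is the usual passage from Bellman inequalities to performance. Let $\mathcal S^*=\{s:\mu(s,\pi^*(s))>0\}$.

**Lemma 2.** *(a) Let $U_-\le U_+$ be vectors and $\varepsilon_\pm$ be constants. If $U_+-T^{\tilde\pi}U_+\le\varepsilon_+$ on $\mathcal S$ and $T^{\pi^*}U_--U_-\le\varepsilon_-$ on $\mathcal S^*$, then*
$$\mathrm{Gap}\le H(\varepsilon_++\varepsilon_-).$$

*(b) Suppose that $\mathcal E$ holds and every visited pair is bracketed by $\big(\sigma^a_s-HK/\sqrt{N(s,a)},\ \sigma^a_s\big)$. Then*
$$\mathrm{Gap}\le2H^2\sqrt{(K^2+4L)\,C^{\pi^*}S/N}.$$
*The term $4L$ may be omitted if $N(s,a)\ge N\mu(s,a)/2$ for all pairs.*

Both lemmas are proved in Appendix D. They apply to any nonempty compact sets at the visited pairs. For Lemma 1, each set must be determined by the counts and the samples at its own pair.

### 4.1 Total Variation (TV)

We take $R\in[0,1]$, since larger radii give the same sets as $R=1$.

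**Theorem 1.** *Let $\kappa^a_s=\sqrt{S\log(SA/\delta)/(2N(s,a))}$. With probability at least $1-2\delta$,*
$$\mathrm{Gap}\le5\sqrt{\frac{S^2C^{\pi^*}L}{(1-\gamma)^4N}}.$$

The principal TV result uses a much smaller radius.

**Theorem 2.** *Let $\kappa^a_s=\log(SA/\delta)/N(s,a)$ and $h=\min\{H,1/R\}$. For every $N$, with probability at least $1-2\delta$,*
$$\mathrm{Gap}\le34H\sqrt{\frac{hL}{N\mu_{\min}}}\le34\sqrt{\frac{(C^{\pi^*}S+1/\mu_{\min})L}{(1-\gamma)^3N}}.$$

**Remark 1.** The last expression is the bound of [1, Theorem 2], with the gap measured under $\mathcal P$ as in Remark 2 there. The first expression improves it when $R>1-\gamma$. The proof in [1] passes through a lemma that needs $N\gtrsim H^2/\mu_{\min}$, whereas ours has no such restriction.

### 4.2 $\chi^2$ Divergence

Theorem 3 of [1] claims $\mathrm{Gap}=\tilde{\mathcal O}(H^2\sqrt{C^{\pi^*}S/N})$ once $N$ exceeds $S/(C^{\pi^*}\mu_{\min}^2)$ by logarithmic factors. However, a $\chi^2$ ball cannot put mass on an unobserved transition, whatever its radius.

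**Proposition 1.** *Let $S=A=2$, $\gamma=1/2$ and $R=1$. For every $N\ge8$ there is an instance with $C^{\pi^*}\in[1/2,1]$ and $\mu_{\min}=N^{-1/3}$ such that, for any finite radii at visited pairs,*
$$\mathbb P\Big(\mathrm{Gap}\ge\frac1{4\sqrt{N\mu_{\min}}}\Big)\ge\frac12.$$

These instances meet the burn-in condition for large $N$. Their gap has order at least $N^{-1/3}$, against the claimed $\tilde{\mathcal O}(N^{-1/2})$. Either the bound or the uncertainty set must therefore change.

**Theorem 3.** *Let $R>0$. Each statement below holds with probability at least $1-3\delta$.*

*(a) For the algorithm of [1] with count-dependent radii $0\le\kappa^a_s\le K/\sqrt{N(s,a)}$,*
$$\mathrm{Gap}\le\frac{9\sqrt{(1+R)L}+K/\sqrt R}{(1-\gamma)^2\sqrt{N\mu_{\min}}}.$$

*(b) At visited pairs, let $\tilde{\mathcal P}^a_s$ instead consist of all laws within TV distance $\omega^a_s=3\sqrt{(1+R)L/N(s,a)}$ of the $\chi^2$ ball $\mathcal B(\hat{\mathsf P}^a_s,R)$. Then*
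$$\mathrm{Gap}\le13\sqrt{\frac{(1+R)C^{\pi^*}SL}{(1-\gamma)^4N}}.$$

**Remark 2.** Proposition 1 matches the dependence on $N\mu_{\min}$ in (a). Part (b) attains the rate claimed in [1], still with a single uncertainty set, and needs no burn-in.

### 4.3 KL Divergence

Let $\mathsf P_{\min}$ be the least positive entry of $\mathsf P$ over rows with $\mu(s,a)>0$. Let $\hat{\mathsf P}_{\min}$ be the least positive entry of $\hat{\mathsf P}$ over visited rows. Let $M\le S^2A$ count the triples with $\mu(s,a)\mathsf P^a_s(x)>0$, and put $\ell=\log\frac{2(1+R)N^3S}{(1-\gamma)\delta}$.

**Theorem 4.** *Let $R>0$ and $\kappa^a_s=C_1\sqrt{\ell/(N(s,a)\hat{\mathsf P}_{\min})}$ with $C_1\ge6$. If $N\ge\frac{8\log(M/\delta)}{\mu_{\min}\mathsf P_{\min}}$, then with probability at least $1-3\delta$,*
$$\mathrm{Gap}\le\frac{8C_1}{R}\sqrt{\frac{C^{\pi^*}S\,\ell}{(1-\gamma)^4N\mathsf P_{\min}}}.$$

**Remark 3.** This is the rate of [1, Theorem 4], whose factor $1/R$ is explicit in Theorem 8 there. The burn-in condition in [1] has $\log(1/\delta)$ in place of $\log(M/\delta)$. Appendix C shows that this is insufficient.

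## 5 Related Works

### 5.1 Comparison with prior art

**Robust analyses.** The TV proof in [1] builds on Shi et al. [6], who obtained the rate $H\sqrt{h/n}$, up to logarithms, from $n$ samples per pair when $n$ is large enough. The span bound in our Step 1 is theirs. The KL proof in [1] builds on Shi and Chi [5], who use multiplicative closeness of $\hat{\mathsf P}$ and $\mathsf P$ inside the dual problem. We apply that closeness directly to the divergence, which makes the inclusion argument of [1, Theorem 1] available for KL.

**Decoupling.** Leave-one-out analysis through absorbing MDPs is due to Agarwal, Kakade and Yang [7]. For non-robust MDPs with a generative model, Zurek and Chen [4] replaced its covering net by two endpoints, using monotonicity of a scalar Bellman residual. Lemma 1 rests on the same principle, and we do not claim that principle as new. Our version chooses its endpoints among the possible values of $\tilde V$, so it needs no auxiliary MDP and no regularity of $g_\pm$.

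**Removing the variances.** Bracketing alone would leave the dual problem and the variance comparisons of [1, 6] in place. Our coupling and change of variable remove both, as Table 1 summarizes.

| Task | [1], following [6] | [4] ($R=0$ only) | This paper |
|---|---|---|---|
| Decoupling | absorbing MDPs and a net | absorbing MDPs, two endpoints | two possible values of $\tilde V$ |
| Robust expectation | dual problem | not needed | one coupling |
| Concentration | Bernstein | Bernstein-type | exponential Markov inequality |
| Sharp horizon factor | total variance and changes of kernel | variance-based decomposition | one scalar identity, (6) |

Table 1: Ingredients of the proof of Theorem 2 and of its closest predecessors.

### 5.2 Other related works

**Offline RL without model mismatch.** The summation in Lemma 2(b) is the standard one for clipped concentrability [8, 5]. Our counterexamples use a rarely sampled action that looks good by chance, as in [9].

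**Robust and risk-sensitive RL.** Exponentiating a value function is classical in risk-sensitive control [10]. Here it is only a proof device. The mass-shifting description of TV worst cases is also standard; see [11] for its optimistic counterpart. Under a generative model, recent work gives span-dependent TV bounds [12] and sharper KL bounds [13].

## 6 Conclusion and Discussions

The TV guarantee of [1] follows from a coupling, a bracketing step and a change of variable. The KL guarantee needs only set inclusion. For $\chi^2$ divergence, inflating the radius does not give the claimed rate, but enlarging the ball in total variation does.

**Limitations.** The analysis is tabular and, like [1], concerns the exact fixed point (1). We have not optimized the dependence on $R$ in Theorems 3 and 4.

## A Proofs of Section 4.1

Fix $V$ and put $m=\min V$. Every $q$ in the TV ball $\mathcal B(p,t)$ satisfies $q(V>u)\ge(p(V>u)-t)_+$. Moving mass $\min\{t,1\}$ from the highest values of $V$ to a minimizer gives equality for all $u\ge m$. Therefore
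$$\sigma_{p,t}(V)=m+\int_m^{\max V}\big(p(V>u)-t\big)_+\,du.\tag{3}$$
In particular, $\sigma_{p,t}(V)$ is $\mathrm{Span}(V)$-Lipschitz in $t$. Moreover, the same law is a worst case for $\varphi(V)$ whenever $\varphi$ is increasing.

### Proof of Theorem 1

Write $n=N(s,a)$ and $\kappa=\kappa_s^a$. By Hoeffding's inequality over all subsets of $\mathcal S$,
$$\mathbb P\big(D(\hat{\mathsf P}^a_s,\mathsf P^a_s)>\kappa\big)\le2^Se^{-2n\kappa^2}=\Big(\frac{2\delta}{SA}\Big)^S\le\frac\delta{SA}.$$
Outside these events, $\mathcal B(\mathsf P^a_s,R)\subseteq\tilde{\mathcal P}^a_s\subseteq\mathcal B(\mathsf P^a_s,R+2\kappa)$. Hence $\sigma^a_s-2H\kappa\le\tilde\sigma^a_s\le\sigma^a_s$ on $\mathcal V$. Apply Lemma 2(b) with $K^2=2SL$. ∎

### Proof of Theorem 2

Set
$$\theta=\sqrt{\frac{2hL}{N\mu_{\min}}},\qquad\lambda=\frac\theta h.$$
We show that $\mathrm{Gap}\le24H\theta$, and may assume $\theta\le1/2$. Since $h\ge1$, this gives $N\mu_{\min}\ge8L$. On $\mathcal E$, every pair with $\mu(s,a)>0$ is then visited, and its count $n$ satisfies
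$$L/n\le\theta^2/h.\tag{4}$$

**Step 1: Every $V\in\mathcal V$ has span at most $h$.** Each set $\tilde{\mathcal P}^a_s$ contains a law with mass at least $R$ on a minimizer of $V$. Equation (1) at a maximizer therefore gives
$$\max V\le1+\max V-R\,\mathrm{Span}(V).$$
Thus $R\,\mathrm{Span}(V)\le1$, and also $\mathrm{Span}(V)\le H$.

**Step 2: The empirical worst case is an average.** Fix $V\in\mathcal V$ and a visited pair, and put $m=\min V$. Represent the $n$ observed values of $V$ as $G(\xi_i)$, where $G$ is the quantile function of $V$ under $\mathsf P^a_s$ and the $\xi_i$ are independent and uniform on $[0,1]$. Define
$$Z_i=\begin{cases}G(\xi_i),&\xi_i\le1-R,\\ m,&\xi_i>1-R,\end{cases}\qquad \hat R=\frac1n\sum_i\mathbf 1\{\xi_i>1-R\}.$$
This replaces by $m$ the top mass $R$ of the population, and also the top fraction $\hat R$ of the sample. By the description of worst cases above, for every increasing $\varphi$,
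$$\mathbb E\,\varphi(Z_1)=\sigma^a_s(\varphi(V)),\qquad \bar Z:=\frac1n\sum_iZ_i=\sigma_{\hat{\mathsf P}^a_s,\hat R}(V).\tag{5}$$

Let $z_\pm(V)=\pm\lambda^{-1}\log\mathbb E\,e^{\pm\lambda Z_1}$, which lies in $[m,\max V]$. For i.i.d. variables $Y_i$ and $t>0$, Markov's inequality applied to $e^{t\sum_iY_i}$ gives
$$\mathbb P\Big(\bar Y>\frac1t\log\mathbb E\,e^{tY_1}+\frac L{tn}\Big)\le e^{-L}.$$
Apply this to $\pm Z_i$ with $t=\lambda$, and to $\pm\mathbf 1\{\xi_i>1-R\}$ with $t=\theta$. In the second case, $\log\mathbb E\,e^{\theta Y_1}\le R(e^{\pm\theta}-1)\le R(\pm\theta+\theta^2)$. By (4) and $R\le1/h$, with probability at least $1-4e^{-L}$,
$$z_-(V)-\theta\le\bar Z\le z_+(V)+\theta,\qquad|\hat R-R|\le2\theta/h.$$
Also $h\kappa^a_s\le hL/n\le\theta$. Lipschitz continuity in the radius now gives
$$|\tilde\sigma^a_s(V)-\bar Z|\le h\,|R+\kappa^a_s-\hat R|\le3\theta.$$
By Lemma 1, all visited pairs are bracketed by $(z_--4\theta,\ z_++4\theta)$, except with probability $8SAe^{-L}\le\delta$.

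**Step 3: Change variables.** Now let $m=\min\tilde V$, and define
$$\varphi_\pm(v)=m\pm\frac{e^{\pm\lambda(v-m)}-1}{\lambda},\qquad U_\pm=\varphi_\pm(\tilde V).$$
Both functions are increasing, and $U_-\le\tilde V\le U_+$. On $[m,m+h]$ they satisfy $|\varphi_\pm'-1|\le2\theta$, and hence $|\varphi_\pm(v)-v|\le2\theta H$. The first identity in (5) holds for every vector, so
$$\sigma^a_s(U_\pm)=\varphi_\pm\big(z_\pm(\tilde V)\big).$$

Fix a visited pair and a sign, and drop the sign from the notation. Write $r=r(s,a)$, $v=\tilde V(s)$ and $z=z(\tilde V)$. By the mean value theorem, $\varphi(z)-\varphi(v)=c(z-v)$ for some $c\in(0,2]$ with $|c-1|\le2\theta$. Consequently
$$\begin{aligned}r+\gamma\sigma^a_s(U)-U(s)&=r+\gamma\varphi(z)-\varphi(v)\\&=c\,(r+\gamma z-v)+(1-c)\big(r-(1-\gamma)z\big)+(1-\gamma)\big(z-\varphi(z)\big).\end{aligned}\tag{6}$$
Each of the last two terms is at most $2\theta$ in absolute value. The bracket controls the first term:

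- For the sign $-$, we have $r+\gamma z-v\le4\theta$. Hence $T^{\pi^*}U_--U_-\le12\theta$ on $\mathcal S^*$.
- For the sign $+$ and $a=\tilde\pi(s)$, we have $r+\gamma z-v\ge-4\theta$. Hence $U_+(s)-T^{\tilde\pi}U_+(s)\le12\theta$.

If $(s,\tilde\pi(s))$ is unvisited, then $m\le\tilde V(s)=\gamma m$, so $\tilde V(s)=m=0$. Thus $U_+(s)=0\le T^{\tilde\pi}U_+(s)$, and the second inequality holds there too. Lemma 2(a) gives $\mathrm{Gap}\le24H\theta$, and $24\sqrt2<34$. ∎

## B Proofs of Section 4.2

### Proof of Proposition 1

We describe a family that also serves for KL divergence. The states are $0$ and $1$, the initial state is $1$, and $\gamma=1/2$. State $0$ is absorbing, has reward zero and is never sampled. State $1$ has two kinds of action:

- Each of $k$ *risky* actions has reward $1$ and exits to state $0$ with probability $p$. Let $p'\ge p$ be the largest exit probability in its uncertainty set.
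- One *safe* action has reward $1-p'/4$, never exits, and has $\mu$-mass at least $1/2$.

A $\chi^2$ or KL ball around a point mass is a singleton. The safe action thus has robust value $2-p'/2$, while a risky one has value $2/(1+p')\le2-p'$. The safe policy is optimal, and $C^{\pi^*}\in[1/2,1]$.

Call a risky action *lucky* if it is visited but never seen to exit. If a lucky action exists, then $\tilde V(1)=2$, while the safe action scores $2-p'/4$ in (1). The output is then risky, so $\mathrm{Gap}\ge p'/2$.

Take $k=1$, give the risky action mass $\mu_{\min}=N^{-1/3}$, and set $p=1/(4N\mu_{\min})$. It is unvisited with probability at most $e^{-N\mu_{\min}}\le1/4$. It is seen to exit with probability at most $N\mu_{\min}p=1/4$. Finally, for the $\chi^2$ ball of radius $1$, we have $p'=p+\sqrt{p(1-p)}\ge\sqrt p$. ∎

The example also contradicts Lemma 7 of [1]. With $n$ samples, the empirical standard deviation can vanish while the true one has order $n^{-1/2}$.

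### Proof of Theorem 3

We use the $\chi^2$ dual formula [2, Lemma 4.2], in the scalar form given in [6]. With $m=\min V$, it reads
$$\sigma_{p,t}(V)=\max_{m\le\alpha\le\max V}\Big\{p(V\wedge\alpha)-\sqrt{t\,\mathrm{Var}_p(V\wedge\alpha)}\Big\}.\tag{7}$$

Fix $V\in\mathcal V$ and a pair with $n\ge1$ visits, and drop the indices $s,a$. Put $\eta=\sqrt{L/n}$. By the last bound in (9), with probability at least $1-4Se^{-L}=1-\delta/(SA)$,
$$\Big|\sqrt{\hat{\mathsf P}(E)}-\sqrt{\mathsf P(E)}\Big|\le\eta$$
for all sets $E=\{V>u\}$ and their complements. Since $V\wedge\alpha=m+\int_m^\alpha\mathbf 1\{V>u\}\,du$, the means of $V\wedge\alpha$ under $\hat{\mathsf P}$ and $\mathsf P$ differ by at most $2\eta(\alpha-m)$. The same representation gives
$$\mathrm{Var}_p(V\wedge\alpha)=\int_m^\alpha\!\!\int_m^\alpha p(V\le u\wedge v)\,p(V>u\vee v)\,du\,dv.$$
The square roots of the integrands for $\hat{\mathsf P}$ and $\mathsf P$ differ by at most $2\eta$. By the triangle inequality in $L^2$, the standard deviations also differ by at most $2\eta(\alpha-m)$. As $2(1+\sqrt R)\eta\le\omega$, formula (7) yields
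$$\big|\sigma_{\hat{\mathsf P},R}(V\wedge\alpha)-\sigma(V\wedge\alpha)\big|\le\omega(\alpha-m)\qquad\text{for all }\alpha\in[m,\max V].\tag{8}$$

**Part (a).** By (7), increasing the radius by $\kappa$ lowers the value by at most $(\sqrt{R+\kappa}-\sqrt R)H/2\le HK/(4\sqrt{Rn})$. By (8) and Lemma 1, with probability at least $1-2\delta$ all visited pairs are bracketed by
$$\Big(\sigma-H\omega-\frac{HK}{4\sqrt{Rn}},\ \ \sigma+H\omega\Big).$$
If $N\mu_{\min}<8L$, the claimed bound exceeds $H$. Otherwise, on $\mathcal E$, all pairs in the support of $\mu$ have $n\ge N\mu_{\min}/2$. Apply Lemma 2(a) with $U_\pm=\tilde V$, noting that $\tilde V(s)\le T^{\tilde\pi}\tilde V(s)$ when $(s,\tilde\pi(s))$ is unvisited.

**Part (b).** The right side of (3) equals $\max_{m\le\alpha\le\max V}\{p(V\wedge\alpha)-t(\alpha-m)\}$. The expression in braces is continuous, linear in $p$ and concave in $\alpha$. Minimizing over the compact convex $\chi^2$ ball and applying the minimax theorem gives
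$$\tilde\sigma(V)=\max_{m\le\alpha\le\max V}\big\{\sigma_{\hat{\mathsf P},R}(V\wedge\alpha)-\omega(\alpha-m)\big\}.$$
By (8), each term is at most $\sigma(V\wedge\alpha)\le\sigma(V)$. The term with $\alpha=\max V$ is at least $\sigma(V)-2H\omega$. Apply Lemma 1, and then Lemma 2(b) with $K=6\sqrt{(1+R)L}$. ∎

## C Proofs of Section 4.3

### Proof of Theorem 4

Put $L_0=\log(M/\delta)$. Since $M\le1/(\mu_{\min}\mathsf P_{\min})\le N$, we have $L_0\le\ell$. By (9) and a union bound, with probability at least $1-3\delta$ every pair in the support of $\mu$ satisfies $n=N(s,a)\ge N\mu(s,a)/2$ and
$$\left|\sqrt{\frac{\hat{\mathsf P}^a_s(x)}{\mathsf P^a_s(x)}}-1\right|\le\eta:=\sqrt{\frac{L_0}{n\mathsf P_{\min}}}\le\frac12\qquad\text{whenever }\mathsf P^a_s(x)>0.$$
The two rows then have the same support, and $\hat{\mathsf P}_{\min}/\mathsf P_{\min}\in[1/4,9/4]$. On this support, with $\kappa=\kappa^a_s$,
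$$\Big|\log\frac{\hat{\mathsf P}^a_s(x)}{\mathsf P^a_s(x)}\Big|\le4\eta\le\kappa\le2C_1\sqrt{\frac\ell{n\mathsf P_{\min}}}.$$
Hence $|D(q,\hat{\mathsf P}^a_s)-D(q,\mathsf P^a_s)|\le\kappa$ for every $q\ll\mathsf P^a_s$, and
$$\mathcal B(\mathsf P^a_s,R)\subseteq\tilde{\mathcal P}^a_s\subseteq\mathcal B(\mathsf P^a_s,R+2\kappa).$$
If $q$ lies in the largest set, convexity of $D$ puts $(Rq+2\kappa\mathsf P^a_s)/(R+2\kappa)$ in the smallest. Therefore
$$\sigma^a_s-2H\kappa/R\le\tilde\sigma^a_s\le\sigma^a_s\quad\text{on }[0,H]^S.$$
Apply Lemma 2(b), without the term $4L$, with $K=(4C_1/R)\sqrt{\ell/\mathsf P_{\min}}$. ∎

### Why $\log(1/\delta)$ is insufficient

Fix $R=1$ and $\delta=1/10$. In the family of Appendix B, take $p=1/2$ and give each risky action mass $1/(2k)$. Then $N=\lceil32k\log(1/\delta)\rceil$ meets the burn-in condition of [1].

As $k\to\infty$, a given risky action is lucky with probability
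$$\Big(1-\frac1{4k}\Big)^N-\Big(1-\frac1{2k}\Big)^N\longrightarrow\delta^8-\delta^{16}>0.$$
Changing one sample changes the number $X$ of lucky actions by at most $2$. The bounded-differences inequality gives $\mathbb P(X=0)\le\exp(-(\mathbb EX)^2/(2N))\to0$. Thus $\mathrm{Gap}\ge1/4$ with probability tending to one, while the claimed bound is $\tilde{\mathcal O}(k^{-1/2})$.

## D Auxiliary Lemmas

For a binomial proportion $\hat p$ with $n$ trials and mean $p$, we use the bounds of Chernoff, Hoeffding and Okamoto [14]:
$$\mathbb P(\hat p<p/2)\le e^{-np/8},\qquad\mathbb P(\hat p-p>x)\le e^{-2nx^2},\qquad\mathbb P\big(|\sqrt{\hat p}-\sqrt p|>x\big)\le2e^{-nx^2}.\tag{9}$$

### Proof of Lemma 1

Condition also on all transitions out of states other than $s$. This leaves the law of $\tilde\sigma^a_s$ unchanged. Let $\mathcal W\subseteq\mathcal V$ be the values that $\tilde V$ can still take.

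Any $V,W\in\mathcal W$ solve the same equation (1) at each $x\ne s$, so $|V(x)-W(x)|\le\gamma\|V-W\|$ there. Hence $\|V-W\|=|V(s)-W(s)|$. Since $\tilde\sigma^a_s$ is $1$-Lipschitz, the residual
$$\psi(V)=V(s)-r(s,a)-\gamma\tilde\sigma^a_s(V)$$
is nondecreasing in $V(s)$ on $\mathcal W$, whatever the remaining samples are. Also $\psi(\tilde V)\ge0$, with equality if $\tilde\pi(s)=a$.

Among the $W\in\mathcal W$ with $W(s)>r(s,a)+\gamma g_+(W)$, if there are any, choose the one with least $W(s)$. This vector is fixed under our conditioning. If the second line of (2) fails, then $W(s)\le\tilde V(s)$, so $\psi(W)\le\psi(\tilde V)=0$. This forces $\tilde\sigma^a_s(W)>g_+(W)$, an event of probability at most $\beta$.

Likewise, among the $W\in\mathcal W$ with $W(s)<r(s,a)+\gamma g_-(W)$, choose the one with greatest $W(s)$. If the first line of (2) fails, then $\psi(W)\ge\psi(\tilde V)\ge0$. This forces $\tilde\sigma^a_s(W)<g_-(W)$, which again has probability at most $\beta$. ∎

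### Proof of Lemma 2

**Part (a).** The vector $W=U_+-H\varepsilon_+$ satisfies $W\le T^{\tilde\pi}W$. Iterating gives $U_+-H\varepsilon_+\le V^{\tilde\pi}_{\mathcal P}$.

Let $\mathsf Q\in\mathcal P$ attain the minima in $T^{\pi^*}U_-$, and put $d=d^{\pi^*}_{\mathsf Q}$. Telescoping along the chain gives
$$V^{\pi^*}_{\mathsf Q}(\rho)-U_-(\rho)=H\sum_sd(s)\,(T^{\pi^*}U_--U_-)(s).$$
Since $V^{\pi^*}_{\mathcal P}\le V^{\pi^*}_{\mathsf Q}$ and $U_-\le U_+$,
$$\mathrm{Gap}\le H\varepsilon_++H\sum_sd(s)\,(T^{\pi^*}U_--U_-)(s).\tag{10}$$
By Assumption 1, $d$ is supported on $\mathcal S^*$. This proves (a).

**Part (b).** Take $U_\pm=\tilde V$. We have $\tilde V(s)\le T^{\tilde\pi}\tilde V(s)$ by the bracket when $(s,\tilde\pi(s))$ is visited, and because $\tilde V(s)=\gamma\min\tilde V$ otherwise. So (10) holds with $\varepsilon_+=0$.

For $s\in\mathcal S^*$, write $\mu_s=\mu(s,\pi^*(s))$. If $N(s,\pi^*(s))\ge N\mu_s/2$, the residual in (10) is at most $HK\sqrt{2/(N\mu_s)}$. Otherwise $\mathcal E$ gives $N\mu_s<8L$, and the residual is at most $H\le H\sqrt{8L/(N\mu_s)}$. In either case it is at most $H\sqrt{(2K^2+8L)/(N\mu_s)}$, and $8L$ is needed only if the second case occurs.

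Finally, Jensen's inequality and Assumption 1 give
$$\sum_{s\in\mathcal S^*}\frac{d(s)}{\sqrt{\mu_s}}\le\Big(\sum_{s\in\mathcal S^*}\frac{d(s)}{\mu_s}\Big)^{1/2}\le\Big(C^{\pi^*}\sum_s\max\{1,Sd(s)\}\Big)^{1/2}\le\sqrt{2C^{\pi^*}S}.$$
Substituting into (10) proves (b). ∎
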